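# A Short Proof of Existence and Convergence for a System of Variational Inclusions involving a Maximal $\eta$-Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Zahoor's existence and convergence theorem for a system of three variational inclusions with strongly monotone, Lipschitz continuous data in a Hilbert space. The parameters are assumed to satisfy the three inequalities on which the original proof rests. The conditions printed in the original statement are meant to imply these inequalities, but an example shows that they do not even guarantee a solution. One contraction of $H^3$ in the maximum norm gives the existence and uniqueness of the solution, the solvability of the implicit steps of the algorithm, and geometric convergence.

**Keywords:** System of variational inclusions; Maximal $\eta$-monotone mapping; Implicit iterative algorithm; Maximum norm; Contraction principle

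## 1. Introduction

Resolvent methods solve a variational inclusion by rewriting it as a fixed point equation. Extending work of Hassouni and Moudafi [3] and of Kazmi and Bhat [5], Zahoor [7, Theorem 4.1] treated a cyclic system of three inclusions by an implicit three-step algorithm. The proof in [7], the only one known to us, estimates the successive differences of the three sequences separately. It then solves two of the resulting inequalities, substitutes them into the third, proves that the sequences are Cauchy, and passes to the limit. It takes for granted that the implicit steps can be solved.

We observe that the three inequalities used there say exactly that the Lipschitz bound of one explicit map $\Phi:H^3\to H^3$ is less than $1$, and that the whole algorithm is the equation
$$\Phi(u_n,v_n,w_n)=(u_{n+1},v_n,w_n).$$
A single comparison with the fixed point of $\Phi$ then replaces the three chains of estimates, the elimination, the Cauchy argument and the passage to the limit. The only theorem we quote is Banach's contraction principle.

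The ingredients are known. The resolvent estimate is due to Huang and Fang [4], and the estimate for $I-\rho A$ goes back to Zarantonello [8]. Contractions on product spaces are a standard way to prove existence for systems of inclusions; see [2,6]. The use of the maximum norm for iterations that solve for some coordinates while holding others fixed comes from the theory of block contractions; see Bertsekas and Tsitsiklis [1, Section 3.1]. Our contribution is the choice of $\Phi$, which fits both the hypotheses and the algorithm of [7].

The statement in [7] needs a correction. Its printed parameter conditions contain misprints, and they remain insufficient when the subscripts are repaired. We therefore assume precisely the inequalities that its proof claims to draw from them. Remark 4.3 and Example 4.4 give the details, and neither is needed for the proof.

## 2. Preliminaries and Basic Results

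Throughout, $H\ne\{0\}$ is a real Hilbert space. The products $H^2$ and $H^3$ carry the maximum norm, in which they are complete. Banach's principle states that a self-map of a nonempty complete metric space with Lipschitz constant less than $1$ has exactly one fixed point.

**Definition 2.1.** Let $\alpha,\delta,\tau>0$.

(i) A map $A:H\to H$ is **$\alpha$-strongly monotone** if $\langle Ax-Ay,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$.

(ii) A map $\eta:H\times H\to H$ is **$\delta$-strongly monotone and $\tau$-Lipschitz** if, for all $x,y\in H$,
$$\langle x-y,\eta(x,y)\rangle\ge\delta\|x-y\|^2,\qquad \|\eta(x,y)\|\le\tau\|x-y\|.$$

(iii) A map $M:H\to2^H$ is **maximal $\eta$-monotone** if $\langle a-b,\eta(x,y)\rangle\ge0$ whenever $a\in M(x)$ and $b\in M(y)$, and $(I+\rho M)(H)=H$ for every $\rho>0$.

We keep the assumptions of [7, Theorem 4.1] on the mappings:

**(A)** The map $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz, and $M$ is maximal $\eta$-monotone. The map $g:H\to H$ is $\sigma$-strongly monotone and $\zeta$-Lipschitz. For $i=1,2,3$, the map $N_i:H\times H\to H$ is $\beta_{2i-1}$-Lipschitz in its first argument, and is $\alpha_i$-strongly monotone and $\beta_{2i}$-Lipschitz in its second.

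Given $\rho_1,\rho_2,\rho_3>0$, the problem is to find $u,v,w\in H$ with
$$
\begin{aligned}
0&\in g(u)-g(v)+\rho_1[N_1(u,v)+M(g(u))],\\
0&\in g(v)-g(w)+\rho_2[N_2(v,w)+M(g(v))],\\
0&\in g(w)-g(u)+\rho_3[N_3(w,u)+M(g(w))].
\end{aligned}\tag{2.1}
$$
The second inclusion is printed in [7] with $N_2(u,w)$, but the fixed point formulation and the algorithm there both use $N_2(v,w)$. The associated single inclusion is
$$0\in N_1(u,u)+M(g(u)).\tag{2.2}$$

We need two standard estimates, whose proofs we include.

**Lemma 2.2 ([4,8]).** *Let $\rho>0$.*

*(a) If $A:H\to H$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, then $I-\rho A$ is $\sqrt{1-2\rho\alpha+\rho^2\beta^2}$-Lipschitz.*

*(b) For $\eta$ and $M$ as in (A), the resolvent $J^M_\rho=(I+\rho M)^{-1}$ is a single-valued $\frac\tau\delta$-Lipschitz map of $H$ into $H$.*

**Proof.** (a) Expanding the square gives
$$\|x-y-\rho(Ax-Ay)\|^2\le(1-2\rho\alpha+\rho^2\beta^2)\|x-y\|^2.$$

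(b) By maximality, $J^M_\rho$ has nonempty values. If $x\in J^M_\rho(a)$ and $y\in J^M_\rho(b)$, then $a-x\in\rho M(x)$ and $b-y\in\rho M(y)$. Hence $\eta$-monotonicity gives
$$\delta\|x-y\|^2\le\langle x-y,\eta(x,y)\rangle\le\langle a-b,\eta(x,y)\rangle\le\tau\|a-b\|\,\|x-y\|.$$
This is the Lipschitz bound, and the case $a=b$ gives single-valuedness. $\square$

## 3. Iterative Algorithms

Assume (A), and put
$$T_i(x,y)=J^M_{\rho_i}[g(y)-\rho_iN_i(x,y)],\qquad i=1,2,3.$$

**Lemma 3.1.** *For $x,y\in H$, the inclusion $0\in g(x)-g(y)+\rho_i[N_i(x,y)+M(g(x))]$ holds if and only if $g(x)=T_i(x,y)$.*

**Proof.** Both say that $g(y)-\rho_iN_i(x,y)\in(I+\rho_iM)(g(x))$. $\square$

In this notation, the algorithms of [7] for (2.1) and (2.2) read as follows.

**Iterative Algorithm 3.2.** Choose $u_0\in H$. For $n\ge0$, determine $w_n$, $v_n$ and $u_{n+1}$ from
$$g(w_n)=T_3(w_n,u_n),\qquad g(v_n)=T_2(v_n,w_n),\qquad u_{n+1}=u_n-g(u_n)+T_1(u_n,v_n).$$

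**Iterative Algorithm 3.3.** Choose $u_0\in H$. For $n\ge0$, put
$$u_{n+1}=u_n-g(u_n)+T_1(u_n,u_n).$$

## 4. Convergence Criteria

For $i=1,2,3$, set
$$\theta_1=\sqrt{1-2\sigma+\zeta^2},\qquad \kappa_i=\sqrt{1-2\rho_i\alpha_i+\rho_i^2\beta_{2i}^2},\qquad k_i=\frac\tau\delta\,(\theta_1+\kappa_i+\rho_i\beta_{2i-1}).$$

**Theorem 4.1.** *Assume (A), and let $\rho_1,\rho_2,\rho_3>0$ satisfy*
$$\theta_1+k_1<1,\qquad k_2<\sigma,\qquad k_3<\sigma.\tag{4.1}$$
*Then (2.1) has a unique solution $(u,v,w)$. For every $u_0\in H$, Iterative Algorithm 3.2 determines unique sequences $\{u_n\},\{v_n\},\{w_n\}$, and they converge strongly to $u,v,w$. More precisely, with $q=\max\{\theta_1+k_1,\,k_2/\sigma,\,k_3/\sigma\}<1$,*
$$e_n:=\max\{\|u_n-u\|,\|v_n-v\|,\|w_n-w\|\}\le q^n\|u_0-u\|.$$

**Proof.** By Lemma 2.2(a), $I-g$ is $\theta_1$-Lipschitz, and
$$g(y)-\rho_iN_i(x,y)=[y-\rho_iN_i(x,y)]-[y-g(y)]$$
is $(\kappa_i+\theta_1)$-Lipschitz in $y$. It is also $\rho_i\beta_{2i-1}$-Lipschitz in $x$. By Lemma 2.2(b), $T_i$ is therefore $k_i$-Lipschitz on $H^2$.

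Since $\theta_1<1$, the map $x\mapsto x-g(x)+a$ has exactly one fixed point for each $a\in H$, so $g$ is bijective. Strong monotonicity gives $\sigma\|x-y\|\le\|g(x)-g(y)\|$, so $g^{-1}$ is $\frac1\sigma$-Lipschitz. Consequently
$$\Phi(x,y,z)=\bigl(x-g(x)+T_1(x,y),\ \ g^{-1}T_2(y,z),\ \ g^{-1}T_3(z,x)\bigr)$$
is a $q$-contraction of $H^3$. By Lemma 3.1, its fixed points are the solutions of (2.1). Hence there is exactly one solution $(u,v,w)$.

Iterative Algorithm 3.2 is the equation
$$\Phi(u_n,v_n,w_n)=(u_{n+1},v_n,w_n).\tag{4.2}$$
For given $u_n$, the last two coordinates of $\Phi(u_n,\cdot,\cdot)$ form a contraction of $H^2$. Thus $(v_n,w_n)$, and with it $u_{n+1}$, exists and is unique.

Comparing (4.2) with $\Phi(u,v,w)=(u,v,w)$ gives
$$\max\{\|u_{n+1}-u\|,\|v_n-v\|,\|w_n-w\|\}\le q\,e_n.$$
If $e_n>0$, then $\|v_n-v\|$ and $\|w_n-w\|$ are both smaller than $e_n$, so $e_n=\|u_n-u\|$. This equality also holds if $e_n=0$, and hence for every $n$. Therefore $e_0=\|u_0-u\|$ and $e_{n+1}=\|u_{n+1}-u\|\le q\,e_n$. $\square$

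For the single inclusion, only the first inequality in (4.1) is needed.

**Theorem 4.2.** *Let $\eta,M,g,N_1$ be as in (A), and let $\rho_1>0$ satisfy $\theta_1+k_1<1$. Then (2.2) has a unique solution, and Iterative Algorithm 3.3 converges strongly to it from every $u_0\in H$.*

**Proof.** The algorithm iterates the map $x\mapsto x-g(x)+T_1(x,x)$. By the first paragraph of the preceding proof, this is a $(\theta_1+k_1)$-contraction. By Lemma 3.1, its fixed points are the solutions of (2.2). $\square$

It remains to compare (4.1) with the conditions in [7]. We prefix formula numbers from that paper by Z.

**Remark 4.3.** The numbers $\theta_4,\theta_3,\theta_2$ of [7] are our $\kappa_1,\kappa_2,\kappa_3$, and its $\tau_i,\delta_i$ stand for $\tau,\delta$. The proof there invokes (Z4.1)–(Z4.3) only to assert that
$$\theta_1+\frac{\tau\rho_1\beta_1}{\delta}+\frac{\tau(\theta_1+\kappa_1)}{\delta}<1,\qquad
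\frac{\tau(\theta_1+\kappa_2)}{\sigma\delta-\tau\rho_2\beta_3}<1,\qquad
\frac{\tau(\theta_1+\kappa_3)}{\sigma\delta-\tau\rho_3\beta_5}<1,$$
and it needs the denominators to be positive in order to divide by them. These requirements are exactly (4.1).

To write them as intervals for $\rho_i$, put
$$c_1=\frac\delta\tau(1-\theta_1)-\theta_1,\qquad c_2=c_3=\frac{\sigma\delta}\tau-\theta_1,$$
$$D_i=\beta_{2i}^2-\beta_{2i-1}^2,\qquad E_i=\alpha_i-c_i\beta_{2i-1}.$$
The $i$-th inequality in (4.1) is $\kappa_i<c_i-\rho_i\beta_{2i-1}$. When $D_i>0$, squaring shows that it is equivalent to
$$\left|\rho_i-\frac{E_i}{D_i}\right|<\frac{\sqrt{E_i^2-D_i(1-c_i^2)}}{D_i},\tag{4.3}$$
with a positive radicand, together with the sign condition
$$\rho_i\beta_{2i-1}<c_i.\tag{4.4}$$

Up to misprints, such as the denominator $\beta_3^2-\beta_3^2$ in (Z4.3), the conditions (Z4.15), (Z4.2) and (Z4.3) are (4.3) for $i=1,2,3$. Two substantive discrepancies remain. First, the main theorem of [7] uses (Z4.1) in place of (4.3) for $i=1$. That condition reads
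$$\rho_1-\frac{\alpha_1+\beta_1\theta_1}{\beta_2^2-\beta_3^2}<\frac{\sqrt{\alpha_1^2-(1-\theta_1^2)\beta_2^2+\beta_1(\beta_1+2\alpha_1)}}{\beta_2^2-\beta_3^2},\qquad \alpha_1>\beta_2\sqrt{1-\theta_1^2},\qquad\theta_1<1.$$
Second, (4.4) is omitted. The next example shows that either discrepancy can leave the system without a solution.

**Example 4.4.** Let $H=\mathbb R$, $\eta(x,y)=x-y$, $M(x)=\{0\}$ and $\tau=\delta=1$. In both cases below, (A) holds with $\alpha_i=\beta_{2i}=1$ and with $\sigma=\zeta$ equal to the slope of $g$, so that $\theta_1=\frac15$.

(a) Take
$$g(x)=\tfrac65x,\qquad N_1(x,y)=y-\tfrac35x+1,\qquad N_2(x,y)=N_3(x,y)=y,$$
with $\rho_1=2$, $\rho_2=\rho_3=\frac65$ and $\beta_1=\beta_3=\beta_5=\frac35$. Then $k_2=k_3=\frac{28}{25}<\sigma$, so (4.3) and (4.4) hold for $i=2,3$. Condition (Z4.1) becomes
$$\tfrac14<\tfrac{5\sqrt{10}}8,\qquad 1>\tfrac{\sqrt{24}}5,\qquad \tfrac15<1.$$
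It holds, and it still holds if its left side is put in absolute value or if $\beta_3$ is replaced by $\beta_1$. However, the second line of (2.1) says $v=0$, while the first says $\frac45v+2=0$.

(b) Take
$$g(x)=\tfrac45x,\qquad N_2(x,y)=y-\tfrac45x+1,\qquad N_1(x,y)=N_3(x,y)=y,$$
with $\rho_1=\rho_3=\frac45$, $\rho_2=1$, $\beta_1=\beta_5=\frac14$ and $\beta_3=\frac45$. Then $k_1=k_3=\frac35$, so the first and third inequalities in (4.1) hold. For $i=2$, condition (4.3) reads $\frac49<\frac59$, and only (4.4) fails. The third line of (2.1) says $w=0$, while the second says $\frac15w+1=0$.

**Remark 4.5.** The theorem in [7] states no rate, but its proof produces the factor
$$\theta=\theta_1+a_1+\frac{b_1b_2b_3}{(\sigma-a_2)(\sigma-a_3)},\qquad a_i=\frac\tau\delta\rho_i\beta_{2i-1},\quad b_i=\frac\tau\delta(\theta_1+\kappa_i).$$
Our argument recovers this factor too, even if (4.1) is weakened to $a_2,a_3<\sigma$ and $\theta<1$. For the weighted norm $\max\{\|x\|,\|y\|/s,\|z\|/t\}$, the three weighted coordinates of $\Phi$ have Lipschitz constants at most
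$$\theta_1+a_1+b_1s,\qquad \frac{a_2+b_2t/s}{\sigma},\qquad \frac{a_3+b_3/t}{\sigma}.$$
All three are less than $1$ if $t>b_3/(\sigma-a_3)$ and $s>b_2t/(\sigma-a_2)$ are close enough to these bounds. The proof of Theorem 4.1 then applies in this norm, and the first coordinate gives
$$\|u_{n+1}-u\|\le(\theta_1+a_1+b_1s)\|u_n-u\|.$$
Letting $s$ and $t$ decrease to their bounds yields $\|u_{n+1}-u\|\le\theta\|u_n-u\|$.
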